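# NOISE MAKES PATH NORMS ADD: A CHAIN RULE FOR THE RADEMACHER COMPLEXITY OF DEEP NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Path-norm bounds carry Rademacher complexity through a network layer by layer and end with a product over depth. For Neural ODEs this product becomes an exponential, which cannot be avoided. We show that the product disappears when the units of the network are noisy, and we determine what replaces it. Let $K^2$ be the sum, over all units, of the squared ratio of a unit's complexity to its noise level. First, every such network has Rademacher complexity $\tilde O((K+K^2)/\sqrt n)$, whatever its width, depth and wiring. The quadratic term is necessary already for two layers. Second, for ordinary neurons the bound improves to $\tilde O(K/\sqrt n)$. Both bounds pass to continuous depth, with no exponential factor, no dependence on the state dimension and no modulus of continuity in time. Finally, sampling $H$ tokens from a Transformer multiplies the complexity of its logits by at most $\tilde O(\sqrt H)$, and this order is optimal for general logit classes. The chain rule is proved by following an extremal distribution of the Rademacher signs through the network.

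## 1 INTRODUCTION

Large networks generalize although they have far more parameters than training examples. This has led to measures of capacity based on the size of the weights, among which the path norm is one of the most studied (Gonon et al. (2024)).

Anonymous (2027) obtains path-norm bounds for MLPs, ResNets, Neural ODEs and Transformers from one principle: the complexity of each coordinate is bounded by a weighted sum of the complexities of the coordinates it reads. This removes any explicit dependence on width. However, the weights multiply along each path, so the bound is typically exponential in depth. Section 5 shows that deterministic networks really do have exponential capacity.

Many deep computations are not deterministic. Neural SDEs and diffusion samplers add noise at every step, and language models sample every token. For these models we ask the question behind the structural approach: *if only the complexity of each unit is known, how large can the complexity of the network be?*

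The usual method approximates each unit and adds the errors. If unit $j$ has complexity-to-noise ratio $\rho_j$, then accuracy $\delta_j$ costs entropy about $\rho_j^2/\delta_j^2$. Even when the errors add in squares, optimizing the $\delta_j$ leads to $\sum_j\rho_j$. For an SDE with $d$ comparable coordinates and $k$ time steps, this sum is of order $K\sqrt{dk}$, where $K^2=\sum_j\rho_j^2$. It diverges in both the wide and the deep limit. Our argument depends on $K$ instead.

The contributions are the following.

- **A general composition law.** Arbitrary noisy units compose with complexity $\tilde O((K+K^2)/\sqrt n)$, and this is optimal up to logarithms (Theorems 1 and 2). Neither the units nor the loss need be continuous in the state.
- **Continuous depth without an exponential.** With diffusion $\sigma$, a normalized Neural ODE has complexity $\tilde O\big((\int\|W(t)\|_F^2dt)^{1/2}/(\sigma\sqrt n)\big)$ (Theorems 3 and 4).
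- **The cost of sampled generation.** Any bounded reward of an $H$-token continuation has complexity at most $\tilde O(\sqrt H)$ times that of the logits (Theorem 5).

## 2 RELATED WORK

**Generalization bound for neural networks**

| Authors | Rate, up to logarithms | Type |
|---|---|---|
| Golowich et al. (2018) | $\sqrt{\text{depth}}\,\prod_l\Vert W_l\Vert_F/\sqrt n$ | Noiseless, product |
| Anonymous (2027) | weighted path norm$/\sqrt n$ | Noiseless, product |
| Wei & Ma (2020) | $\sum_l C_l/(\gamma\sqrt n)$ | Noiseless, all-layer margin $\gamma$ |
| Theorem 1 | $(K+K^2)/\sqrt n$ | Noisy, arbitrary units |
| Theorem 3 | $K/\sqrt n$ | Noisy, ordinary neurons |

Table 1: Dependence on the layers. $C_l$ is the complexity of layer $l$.

Nakhleh & Nowak (2026) give recent bounds for deep norm-constrained classes without noise. The closest work on noise is Fatollah Pour & Ashtiani (2022; 2023). They compose noisy classes through covers in total variation, and their network bounds depend on the number of weights.

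PAC-Bayes bounds yield sums of squared weights when the noise can be realized as a perturbation of the weights (Langford & Caruana (2001); Letarte et al. (2019)). Noise added after a nonlinearity, or after a whole block, is not generally of this form.

**Generalization bound for Neural ODE**

- Marion (2023) obtains a bound that is exponential in the weight norm and depends on the dimension and on a Lipschitz constant in time.
- Anonymous (2027) obtains the rate $n^{-1/2}$ through a linear comparison system, whose solution grows exponentially. We borrow its passage to the limit through Euler schemes.

**Generalization bound for transformer**

Edelman et al. (2022), Trauger & Tewari (2024) and Anonymous (2027) bound a single forward pass. Kearns et al. (1999), Joshi et al. (2025) and Hanneke et al. (2026) study multi-step behavior through combinatorial dimensions. For norm-bounded logits, covering the whole tree of continuations gives a factor $H$. Theorem 5 gives $\sqrt H$.

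## 3 RADEMACHER COMPLEXITY OF NOISY NETWORKS

### 3.1 PRELIMINARIES

For a sample $x_1,\dots,x_n$ and independent uniform signs $\varepsilon_i$, write
$$Rad(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_i\varepsilon_if(x_i).$$
The absolute complexity $Rad^{abs}$ has an absolute value around the sum. We measure a unit by
$$\mathfrak A(\mathcal F)=\sup_{m\ge1}\ \sup_{\text{samples of size }m}\sqrt m\,Rad^{abs}(\mathcal F).$$
Taking $m=1$ shows that $|f|\le\mathfrak A(\mathcal F)$ for all $f\in\mathcal F$.

A path-norm bound $Rad^{abs}\le P/\sqrt m$ that holds on all samples says exactly that $\mathfrak A\le P$. For example, two-layer ReLU networks on $[-1,1]^d$ without biases and with path norm at most $P$ satisfy $\mathfrak A\le2P\sqrt{2\log 2d}$.

Throughout, $C$ and $c$ denote positive universal constants. Spaces are standard Borel and all maps are measurable.

### 3.2 NOISY UNITS

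A network with $H$ units starts from $z_0=x$. Unit $j$ draws $y_j$ from a Markov kernel $\kappa_{j,\theta}(z_{j-1})$, and we set $z_j=(z_{j-1},y_j)$. Thus each unit may read the input and all earlier outputs. Fix any function $r$ with $|r|\le1$ and put
$$h_\theta(x)=\mathbb E[r(z_H)\mid z_0=x],\qquad\mathcal H=\{h_\theta:\theta\in\Theta\}.$$
The example $x$ may include its label. If $r$ is a loss in $[0,1]$, then with probability $1-\delta$ the generalization gap of every network is at most $2Rad(\mathcal H)+3\sqrt{\log(2/\delta)/(2n)}$ (Bartlett & Mendelson (2002)).

The learned part of unit $j$ is a *score* $f_j(z,v)$, where $v\in\{1,\dots,V\}$. The kernel is $\kappa_{j,\theta}(z)=\kappa_j(z,f_j(z,\cdot))$, for a fixed noise mechanism $\kappa_j$ satisfying
$$1+\chi^2\big(\kappa_j(z,u')\,\|\,\kappa_j(z,u)\big)\le\exp\big(\|u-u'\|_\infty^2\big).\tag{1}$$
There are two main examples. In both, $b_j$ is an arbitrary fixed function, such as a skip connection or a frozen model.

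- *Gaussian units.* Here $V=1$ and $y_j=b_j(z)+\sigma_j(f_j(z)+\xi_j)$ with $\xi_j\sim N(0,1)$. The score is the learned output divided by the noise level, and (1) is an equality.
- *Softmax units.* Here $\mathbb P(y_j=v)\propto\exp(b_j(z,v)+f_j(z,v))$. The left side of (1) is $\mathbb EX^2/(\mathbb EX)^2$ for a variable $X\in[e^{-s},e^s]$, where $s=\|u-u'\|_\infty$. Since $X^2\le2X\cosh s-1$, this ratio is at most $\cosh^2s\le e^{s^2}$.

Each network assigns a size $\rho_j$ to unit $j$. For fixed $a_j>0$, $K>0$ and $M\ge1$, we require
$$0\le\rho_j\le a_j,\qquad\sum_j\rho_j^2\le K^2,\qquad\sum_ja_j^2\le MK^2.\tag{2}$$
If each unit has its own budget, as in Anonymous (2027), take $K^2=\sum_ja_j^2$ and $M=1$. If the total budget may be distributed freely, take $a_j=K$ and $M=H$. We write $\ell=\log(8nMV)$.

### 3.3 LEMMAS

The first lemma applies to arbitrary kernels. Say that unit $j$ has *price* $e_j(\theta)\ge0$, with a positive *cap* $\bar e_j\ge\sup_\theta e_j(\theta)$, if the following hold.

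**(P1)** For every $\delta\in(0,1]$ there are kernels $\hat\kappa_w$, a distribution $\Pi$ on the indices $w$, and distributions $Q_\theta$, such that for all $\theta$ and $z$,
$$KL(Q_\theta\|\Pi)\le e_j(\theta)/\delta^2,\qquad\mathbb E_{w\sim Q_\theta}\,\chi^2\big(\hat\kappa_w(z)\|\kappa_{j,\theta}(z)\big)\le\delta^2.$$

**(P2)** If $\bar e_j<1$, then $\chi^2(\kappa_{j,\theta'}(z)\|\kappa_{j,\theta}(z))\le\bar e_j$ for all $\theta,\theta',z$.

**Lemma 1 (Chain rule).** *Suppose $\sum_je_j(\theta)\le\mathcal E$ for all $\theta$, and $\sum_j\bar e_j\le M\mathcal E$ with $M\ge1$. Then*
$$Rad(\mathcal H)\le8\log_2^{3/2}(4nM)\sqrt{\mathcal E/n}.$$

The proof asks how well the state computed on $x_i$ predicts $\varepsilon_i$ when the parameters are chosen after seeing all the signs. It maximizes the total predictive power, minus a relative entropy, over distributions of the signs. At a maximizer, any extra message improves the $n$ predictions, taken together, by at most a multiple of its information content. Approximations of the next unit can therefore be used as test messages and then discarded, so their errors do not accumulate.

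The functional resembles the sum rate of Marton (1979) for broadcast channels. The extremal step is related to correlation rounding (Raghavendra & Tan (2012)). Within one unit we use information-theoretic chaining (Audibert & Bousquet (2007); Asadi et al. (2018)).

The next two lemmas convert Rademacher complexity into a price. In both, $\mathcal G$ is a finite class with $\mathfrak A(\mathcal G)\le1$, $\nu$ is a probability measure on its domain, and $L\ge3$.

**Lemma 2.** *Let $e^{-L}/2\le t\le1/4$. There is $\mathcal P\subset\mathcal G$ with $\log|\mathcal P|\le CL\log^2L/t^2$ such that every $g\in\mathcal G$ has some $p\in\mathcal P$ with $\nu(|g-p|>t)\le e^{-3L}$.*

**Lemma 3.** *There is a map $g\mapsto\tilde g$ with $|\tilde g|\le1$ and $\int(g-\tilde g)^2d\nu\le5e^{-2L}$ that has the following property. A unit satisfying (1), with scores $\rho\tilde g$ for $0\le\rho\le a$, has price $\Lambda\rho^2$ and cap $\Lambda a^2$, where $\Lambda=CL\log^2L$.*

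## 4 ANALYSIS ON FEED FORWARD NEURAL NETWORKS

Our main result allows each unit to be an arbitrary function class, for instance a deep network of bounded path norm.

**Theorem 1.** *Let $\mathfrak A(\mathcal G_j)\le1$ for each $j$. Consider all networks with scores $f_j=\rho_jg_j$, $g_j\in\mathcal G_j$, subject to (1) and (2). On every sample,*
$$Rad(\mathcal H)\le C\ell^3\,\frac{K+K^2}{\sqrt n}.$$
*If the scores depend on $z$ only through $x$, the term $K^2$ may be omitted.*

In particular, suppose unit $j$ computes a function from $\mathcal F_j$ and adds Gaussian noise of variance $\sigma_j^2$. Then the theorem holds with $\ell=\log 8n$ and
$$K^2=\sum_j\mathfrak A(\mathcal F_j)^2/\sigma_j^2 .$$

The additional factor $K$ arises because earlier units steer the points at which later units are evaluated. This effect is real.

**Theorem 2.** *For every sufficiently large $K$ there is a class of networks as in Theorem 1, with two layers of Gaussian units and $M=1$, such that for every $n\ge K^4$ some sample satisfies*
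$$Rad(\mathcal H)\ge\frac{c\,K^2}{\log^2K\,\sqrt n}.$$

**Remark 1.** Up to logarithms, the worst-case sample size for uniform convergence at constant accuracy is at most $K^2$ for one noisy layer and is $K^4$ for two. Further layers do not increase it. The units in Theorem 2 are specially constructed, so particular architectures can do better.

### 4.1 RESIDUAL NEURAL NETWORKS

**Theorem 3.** *Let $V=1$ and $f_j(z)=\phi_j(z,\langle w_j,\psi_j(z)\rangle)$. Here $\phi_j$ and $\psi_j$ are fixed, $\phi_j$ is 1-Lipschitz in its second argument, and $\|\psi_j(z)\|_2\le1$. Assume (1), and assume (2) with $\rho_j=\|w_j\|_2$. Then*
$$Rad(\mathcal H)\le23\log_2^{3/2}(4nM)\,\frac K{\sqrt n}.$$

For example, let $g$ be any 1-Lipschitz activation and let $N$ be a fixed normalization into the Euclidean unit ball. A constant coordinate of $N$ supplies biases. For the residual network
$$\mathbf x_{l+1}=\mathbf x_l+g(W_lN(\mathbf x_l))+\sigma\xi_l,$$
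the budget is $\sigma^{-2}\sum_l\|W_l\|_F^2\le K^2$. Thus the ordinary weight-decay penalty controls capacity, and no product of norms appears. Since $\phi_j$ may depend on $z$, one may replace $W_l$ in the budget by its difference from any fixed initialization.

## 5 ANALYSIS ON NEURAL ODE AND SDE

We first check that normalization alone does not remove the exponential.

**Proposition 1.** *Let $N(\mathbf x)=\mathbf x/\max(1,\|\mathbf x\|_2)$ and $b>0$. Consider $\dot{\mathbf x}=\mathrm{relu}(WN(\mathbf x))$ in $\mathbb R^{n+1}$, with $\|W\|_F^2\le1+b^2$. Let the output be the last coordinate of $\mathbf x(1)$, clipped to $[0,1]$. On some sample of $n$ unit vectors,*
$$Rad\ge\frac12\min\Big\{1,\frac{e^{b/\sqrt2}-1}{b\sqrt n}\Big\}.$$

Now add diffusion:
$$dX_t=f(t,X_t)\,dt+\sigma\,dB_t,\qquad t\in[0,T],\quad X_t\in\mathbb R^d .$$
The initial state is a fixed function of $x$. Put $h_f(x)=\mathbb E\,r(x,X_T)$, where $|r|\le1$ and $r$ is continuous in its second argument. Each drift is continuous, and is Lipschitz in the state uniformly in $t$. Its Lipschitz constant is unrestricted.

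The analogue of (2), for continuous sizes $\rho_j(t)$ and fixed positive continuous $a_j(t)$, is
$$0\le\rho_j(t)\le a_j(t),\qquad\frac1{\sigma^2}\int_0^T\sum_j\rho_j^2\,dt\le K^2,\qquad\frac1{\sigma^2}\int_0^T\sum_ja_j^2\,dt\le MK^2.\tag{3}$$

**Theorem 4.** *Assume (3).*

*(a) If each drift coordinate satisfies $f_j(t,\cdot)\in\rho_j(t)\mathcal G_j$, with $\mathfrak A(\mathcal G_j)\le1$, then $Rad(\mathcal H)\le C\log^3(8nM)(K+K^2)/\sqrt n$.*

*(b) If $f(t,\mathbf x)=g(W(t)N(\mathbf x))$, with $g$ and $N$ as in Section 4.1, and $\rho_j(t)$ is the Euclidean norm of row $j$ of $W(t)$, then $Rad(\mathcal H)\le23\log_2^{3/2}(4nM)K/\sqrt n$.*

The comparison system $\dot Z=A(t)Z$ of the noiseless theory is thus replaced by an integral of squared norms. The proof of Proposition 1 uses only the last row of $W$. Adding diffusion to that family lowers its complexity from exponential in $b$ to $\tilde O((1+b)/(\sigma\sqrt n))$.

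## 6 ANALYSIS ON SAMPLING FROM A TRANSFORMER

An autoregressive model uses the same score function at every step. Let $\mathcal F$ be a class of such functions on pairs consisting of a prefix and a candidate token, with the temperature absorbed into the scores. Then $h_f(x)$ is the expected reward of an $H$-token continuation of the prompt $x$. The reward may, for example, check the final answer of a chain of thought.

**Theorem 5.** *Suppose all $H$ units satisfy (1) and use the same $f\in\mathcal F$. Put $K=\sqrt H\,\mathfrak A(\mathcal F)$. Then*
$$Rad(\mathcal H)\le C\log^3(8nV)\,\frac{\sqrt H\,\mathfrak A(\mathcal F)}{\sqrt n}.$$
*Conversely, for all $H$, $n$ and $K\ge1$, there is a two-token softmax example with $Rad(\mathcal H)\ge\frac19\min\{1,K/\sqrt n\}$.*

Any bound on $\mathfrak A$ for one forward pass of a Transformer therefore gives a bound for its sampled outputs. No stability with respect to changes of earlier tokens is required.

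## 7 CONCLUSION

Across noisy units, squared complexities add. Their sum $K^2$ determines the worst-case capacity of the network up to logarithms, in discrete and in continuous depth. Ordinary neurons and shared autoregressive scores obey a stronger bound, linear in $K$. These results concern the loss averaged over the network's own noise, and they give no improvement for noiseless networks. We have not optimized the logarithmic factors.

## A PROOF

For upper bounds we may assume that $\Theta$ is finite, by keeping one near-maximizer for each of the $2^n$ sign vectors. We use Pinsker's inequality, the contraction lemma and Massart's finite-class lemma in their standard forms.

Let $v(\mathcal F,t)$ be the largest size of a set on which, for some level function $h$, every pattern of the alternatives $f\le h$ and $f\ge h+t$ is realized by some $f\in\mathcal F$. On such a set $Rad\ge t/2$, so $v(\mathcal F,t)\le4\mathfrak A(\mathcal F)^2/t^2$. We use two results of Rudelson & Vershynin (2006) for classes bounded by 1.

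**(RV1)** (Their Theorem 4.4.) Let $0<\alpha<1$ and $0<t<1/2$. If $\mathcal F$ is $t$-separated in the supremum norm on $m$ points, then
$$\log|\mathcal F|\le Cv\log\frac m{vt}\,\log^\alpha\frac{2m}v,\qquad v=v(\mathcal F,c\alpha t),$$
where $v$ is computed on these points.

**(RV2)** (Their Theorem 1.2, combined with Dudley's entropy bound.) $\mathfrak A(\mathcal F)\le1+C\int_0^2\sqrt{v(\mathcal F,t)}\,dt$.

For lower bounds we use one observation. Suppose that for each $\varepsilon\in\{\pm1\}^q$ some $h\in\mathcal H$ satisfies $\varepsilon_ih(x_i)\ge\gamma$ for all $i\le q$. For $n\ge q$, form a sample that repeats each $x_i$ at least $n/(2q)$ times. A sum of $m$ random signs has expected absolute value at least $\sqrt{m/2}$, so
$$Rad(\mathcal H)\ge\tfrac\gamma2\sqrt{q/n}.\tag{4}$$

### Proof of Lemma 1

Let $\theta(\varepsilon)$ maximize $\sum_i\varepsilon_ih_\theta(x_i)$. Given a distribution $\mu$ on $\{\pm1\}^n$, draw $\varepsilon\sim\mu$ and run the network $\theta(\varepsilon)$ independently on each $x_i$. Let $Z_i^j$ be the state of run $i$ after unit $j$.

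For random vectors write $\langle X,X'\rangle=\sum_i\mathbb EX_iX_i'$, with norm $\|\cdot\|$. Define
$$m_i^j=\mathbb E[\varepsilon_i\mid Z_i^j],\qquad G_j(\mu)=\|m^j\|^2,\qquad D_j(\mu)^2=G_j(\mu)-G_{j-1}(\mu)=\|m^j-m^{j-1}\|^2 .$$
Each $G_j$ is continuous in $\mu$, by Bayes' formula and dominated convergence. Put $J=\lceil\log_2(nM)\rceil$.

A *message* is a random variable $W$ that is independent of the runs given $\varepsilon$. Write $m_W^j=(\mathbb E[\varepsilon_i\mid Z_i^j,W])_{i\le n}$.

**Step 1: one unit.** We claim that for every $\mu$,
$$D_j^2\le n\bar e_j.\tag{5}$$
We also claim that if $\mu$ satisfies
$$\|m_W^{j-1}-m^{j-1}\|^2\le\gamma\,I(\varepsilon;W)\quad\text{for every message }W,\tag{6}$$
then, writing $\mathbb E_\mu e_j$ for the mean of $e_j(\theta(\varepsilon))$,
$$D_j^2\le32(J+1)^2\gamma\,\mathbb E_\mu e_j+2\bar e_j/M.\tag{7}$$

Write $m_i^j-m_i^{j-1}=c_i(Z_i^{j-1},Y_i)$, where $Y_i$ is the output of unit $j$ in run $i$ and $|c_i|\le2$. For a kernel $\kappa$ define the vector $X(\kappa)$ by
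$$X_i(\kappa)=\int c_i(Z_i^{j-1},y)\,\kappa(dy\mid Z_i^{j-1}).$$
Put $X=X(\kappa_{j,\theta(\varepsilon)})$ and $\eta=\varepsilon-m^{j-1}$. Then $\|\eta\|\le\sqrt n$. Conditioning first on $Z_i^j$ and then on $(\varepsilon,Z_i^{j-1})$ gives
$$D_j^2=\langle\eta,m^j-m^{j-1}\rangle=\langle\eta,X\rangle .$$
We repeatedly use the Cauchy–Schwarz inequality
$$\Big(\int c\,d\kappa'-\int c\,d\kappa\Big)^2\le\chi^2(\kappa'\|\kappa)\int c^2d\kappa.\tag{8}$$

Let $\delta_k=2^{-k}\min(1,\sqrt{\bar e_j})$. If $\bar e_j\ge1$, set $X^{-1}=0$. Otherwise set $X^{-1}=X(\kappa_{j,\theta_0})$ for a fixed $\theta_0$. Then $\|X-X^{-1}\|\le\delta_0D_j$, by Jensen's inequality in the first case and by (P2) and (8) in the second.

Since $X_i^{-1}$ is a function of $Z_i^{j-1}$, we have $\langle\eta,X^{-1}\rangle=0$. Hence $D_j^2\le\sqrt n\,\delta_0D_j$, which proves (5).

For $0\le k\le J$, draw $w_k$ from the distribution $Q_{\theta(\varepsilon)}$ that (P1) provides at accuracy $\delta_k$. Given $\varepsilon$, make these draws independent of each other and of the runs. Let $X^k=X(\hat\kappa_{w_k})$. By (P1) and (8),
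$$\|X-X^k\|\le\delta_kD_j,\qquad\text{and so}\qquad\|X^k-X^{k-1}\|\le3\delta_kD_j .$$

Take $W=(w_{k-1},w_k)$, or $W=w_0$ when $k=0$. Mutual information is at most the mean relative entropy to any fixed distribution. Therefore $I(\varepsilon;W)\le\frac54\mathbb E_\mu e_j/\delta_k^2$. Since $X_i^k-X_i^{k-1}$ is a function of $(Z_i^{j-1},W)$, condition (6) gives
$$\langle\eta,X^k-X^{k-1}\rangle=\langle m_W^{j-1}-m^{j-1},X^k-X^{k-1}\rangle\le4\sqrt{\gamma\,\mathbb E_\mu e_j}\;D_j .$$
Sum over $k$ and add $\langle\eta,X-X^J\rangle\le\sqrt n\,\delta_JD_j$. We obtain
$$D_j\le4(J+1)\sqrt{\gamma\,\mathbb E_\mu e_j}+2^{-J}\sqrt{n\bar e_j},$$
which implies (7).

**Step 2: maximizers satisfy (6).** Let $\pi$ be the uniform distribution on signs and let $\beta=32(J+1)^2$. For $1\le j\le H$ and $0\le p\le J$ define
$$\Phi_{j,p}(\mu)=\frac{2^{-p}G_{j-1}(\mu)+(1-2^{-p})G_j(\mu)}2-KL(\mu\|\pi)-\beta\,\mathbb E_\mu\Big[J\sum_{l<j}e_l+p\,e_j\Big].$$
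Define also $\Phi_{H+1,0}(\mu)=\frac12G_H(\mu)-KL(\mu\|\pi)-\beta J\,\mathbb E_\mu\sum_le_l$.

Let $\mu$ maximize $\Phi_{j,p}$, let $W$ be a message, and let $\mu_W$ be the conditional law of $\varepsilon$ given $W$. Conditionally on $W$, the runs form the same experiment with $\mu_W$ in place of $\mu$. Therefore, for every $l$,
$$\mathbb EG_l(\mu_W)-G_l(\mu)=\|m_W^l-m^l\|^2,\qquad\mathbb E\,KL(\mu_W\|\pi)-KL(\mu\|\pi)=I(\varepsilon;W).$$
The last term of $\Phi_{j,p}$ is linear in $\mu$, so averaging over $W$ leaves it unchanged. Maximality gives $\mathbb E\Phi_{j,p}(\mu_W)\le\Phi_{j,p}(\mu)$. Dropping the nonnegative contribution of $G_j$, we obtain (6) with $\gamma=2^{p+1}$.

**Step 3: telescoping.** For $p\ge1$,
$$\Phi_{j,p}-\Phi_{j,p-1}=2^{-p-1}D_j^2-\beta\,\mathbb E_\mu e_j .$$
At a maximizer of $\Phi_{j,p}$, inequality (7) bounds this difference by $2^{-p}\bar e_j/M$. Thus
$$\max\Phi_{j,p}\le\max\Phi_{j,p-1}+2^{-p}\bar e_j/M .$$
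By (5), at every $\mu$ we also have $\Phi_{j+1,0}-\Phi_{j,J}=2^{-J-1}D_j^2\le\bar e_j/(2M)$.

Superadditivity of relative entropy with respect to a product measure, followed by Pinsker's inequality, gives $KL(\mu\|\pi)\ge\frac12\sum_i(\mathbb E_\mu\varepsilon_i)^2$. This says that $\Phi_{1,0}\le0$. Summing all the increments yields $\max\Phi_{H+1,0}\le\frac32\mathcal E$.

Evaluating at $\mu=\pi$ gives
$$G_H(\pi)\le(2\beta J+3)\mathcal E\le64(J+1)^3\mathcal E .$$
Finally, under $\pi$,
$$n\,Rad(\mathcal H)=\sum_i\mathbb E\,\varepsilon_ir(Z_i^H)=\sum_i\mathbb E\,m_i^Hr(Z_i^H)\le\sqrt{nG_H(\pi)}.$$
Since $J+1\le\log_2(4nM)$, the lemma follows. □

### Proof of Lemma 2

Let $\mathcal P$ be a maximal subset in which distinct elements satisfy $\nu(|p-p'|>t)>e^{-3L}$. Maximality gives the approximation property. We may assume $|\mathcal P|\ge2$.

Draw $m=\lceil2e^{3L}\log|\mathcal P|\rceil$ points from $\nu$. By a union bound, with positive probability $\mathcal P$ is $t$-separated on them. Apply (RV1) with $\alpha=1/\log L$, and put $q=\log|\mathcal P|/v$. Since $2m/(vt)\le12qe^{4L}$,
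$$q\le C(\log(12q)+4L)^{1+\alpha}.$$
As $1+\alpha\le2$, this forces $q\le C'L^{1+\alpha}=C'eL$. Combining this with $v\le4/(c\alpha t)^2$ finishes the proof. □

### Proof of Lemma 3

**Construction of $\tilde g$.** Let $t_k=2^{-k}$, and let $k_*$ be the first index with $t_{k_*}\le e^{-L}$. For $2\le k\le k_*$, let $p_k$ approximate $g$ as in Lemma 2 at scale $t_k$. Put $g_2=p_2$. For $k>2$, let $g_k$ be $p_k$ clipped pointwise to $[g_{k-1}-3t_k,\,g_{k-1}+3t_k]$. Set $\tilde g=g_{k_*}$. All these functions are bounded by 1.

Outside a set of measure $k_*e^{-3L}\le e^{-2L}$, we have $|g-p_k|\le t_k$ for every $k$. There no clipping occurs, and $|g-\tilde g|\le e^{-L}$. Hence $\int(g-\tilde g)^2d\nu\le5e^{-2L}$.

On the entire domain, $|\tilde g-g_k|\le3t_k$. Moreover, $g_k$ is determined by $p_2,\dots,p_k$. Consequently, for every $t\in(0,1]$, the functions $\tilde g$ have a $t$-cover in the supremum norm whose elements are bounded by 1 and whose log-size is at most $\Lambda_0/t^2$. Here $\Lambda_0=CL\log^2L$.

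**The price.** Fix $\delta\in(0,1]$ and put $s=\delta/10$. For $l\ge1$, round $\rho$ down to a multiple of $s/2$ and approximate $\tilde g$ within $2^{-l-1}$. This gives an $s$-cover $\mathcal C_l$ of $\{\rho\tilde g:\rho\le2^ls\}$. Its elements are bounded by $2^ls$, and $\log|\mathcal C_l|\le C\Lambda_04^l$.

Let $\Pi$ spread mass $e^{-4^l}$ uniformly over $\mathcal C_l$ for each $l$, and give the remaining mass to the zero score. Each score defines a kernel through $\kappa_j$.

If $\rho>s$, take the least $l$ with $\rho\le2^ls$, and let $Q$ be the point mass at an approximant in $\mathcal C_l$. Then
$$KL(Q\|\Pi)\le4^l+\log|\mathcal C_l|\le C\Lambda_0\rho^2/\delta^2 .$$
By (1), the $\chi^2$ error is at most $e^{s^2}-1\le\delta^2$.

If $\rho\le s$, take $Q=\Pi$. The relative entropy is zero, and the mean $\chi^2$ error is at most
$$e^{s^2}-1+\sum_{l\ge1}e^{-4^l}\big(e^{4^{l+1}s^2}-1\big)\le2s^2+s^2\sum_{l\ge1}4^{l+1}e^{-0.96\cdot4^l}\le\delta^2 .$$

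This proves (P1) with $\Lambda=C\Lambda_0$, and we may take $\Lambda\ge8$. If $\Lambda a^2<1$, then (1) bounds the divergence between any two of the unit's kernels by $e^{4a^2}-1\le8a^2$. This proves (P2). □

### Proof of Theorem 1

We may assume that each $\mathcal G_j$ is finite. Since $Rad(\mathcal H)\le1$, we may also assume $K\le\sqrt n$.

Let $P_\theta$ be the law of a run of $\theta$ on a uniformly chosen sample point, and let $P_0$ be this law when all scores vanish. Applying (1) one unit at a time gives
$$\mathbb E_0(dP_\theta/dP_0)^2\le e^{K^2}.$$

Put $L=K^2+\log(nV)+3$. Apply Lemma 3 to $\mathcal G_j$, taking for $\nu$ the law of $(z_{j-1},v)$ under $P_0$ with $v$ uniform and independent. Let $\tilde\theta$ have scores $\rho_j\tilde g_j$, and set
$$\Delta_j=\max_v|g_j-\tilde g_j|(z_{j-1},v).$$
Then $\Delta_j\le2$ and $\mathbb E_0\Delta_j^2\le5Ve^{-2L}$. By Cauchy–Schwarz,
$$\mathbb E_\theta\Delta_j^2\le e^{K^2/2}(\mathbb E_0\Delta_j^4)^{1/2}\le e^{K^2/2}\sqrt{20V}\,e^{-L}\le1/n .$$

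Since $KL\le\log(1+\chi^2)$, condition (1) and the chain rule for relative entropy give
$$KL(P_\theta\|P_{\tilde\theta})\le\sum_j\rho_j^2\,\mathbb E_\theta\Delta_j^2\le K^2/n .$$
By Pinsker's and Jensen's inequalities, $\frac1n\sum_i|h_\theta(x_i)-h_{\tilde\theta}(x_i)|\le K\sqrt{2/n}$.

Lemma 1 applies to the networks $\tilde\theta$ with $\mathcal E=\Lambda K^2$. Therefore
$$Rad(\mathcal H)\le C\ell^{3/2}\sqrt L\,\log L\cdot K/\sqrt n .$$
Now use $\log L\le C\ell$ and $\sqrt L\le C(1+K)\sqrt\ell$.

If the scores read only $x$, then so do the functions $\tilde g_j$, and $\mathbb E_\theta\Delta_j^2=\mathbb E_0\Delta_j^2$. In this case $L=\log(nV)+3$ suffices, which removes the term $K^2$. □

### Proof of Theorem 2

**The network.** Let $q=2^d-1$ be large, and put
$$k=4q^3,\qquad b=q^{1/4},\qquad a=b/\sqrt k .$$
The inputs are the $q$ nonzero elements $i\in\mathbb F_2^d$. Write $\omega_i(s)=(-1)^{\langle i,s\rangle}$. For uniform $s\in\mathbb F_2^d$, these characters are centered and orthonormal.

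The first layer has $k$ units. Unit $j$ has a parameter $s_j\in\mathbb F_2^d$ and outputs $u\,\omega_i(s_j)+\xi_j$. Choose $u$ so that $\mathbb E\,\mathrm{sign}(u+\xi_j)=a$. Since $a$ is small, $u\le2a$. Let $y\in\{\pm1\}^k$ be the vector of signs of the outputs. By Massart's lemma, the squared complexities $\mathfrak A^2$ of these units sum to at most $Cka^2\log q=Cb^2\log q$.

For each $\varepsilon\in\{\pm1\}^q$ fix a codeword $(s_j(\varepsilon))_{j\le k}$, to be chosen below. Define
$$\lambda_\varepsilon(i,y)=\frac{\varepsilon_i}{\sqrt k}\sum_jy_j\,\omega_i(s_j(\varepsilon)),\qquad g_\varepsilon=\lambda_\varepsilon/b\ \text{ clipped to }[-1,1].$$
The second layer is one Gaussian unit with score class $\{6g_\varepsilon\}$, and $r$ is the sign of its output.

To fit $\varepsilon$, use its codeword in the first layer and $6g_\varepsilon$ in the second. On input $i$, the variable $\varepsilon_i\lambda_\varepsilon$ has mean $b$ and variance at most 1. By Chebyshev's inequality, $6\varepsilon_ig_\varepsilon\ge3$ with probability at least $1-4/b^2$. Hence $\varepsilon_ih(i)\ge1/2$ for all $i$ when $q$ is large.

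**The code.** We show that the codewords can be chosen so that $\mathfrak A(\{g_\varepsilon\})\le Cb\log q$. Choose all $s_j(\varepsilon)$ independently and uniformly.

Fix a list of $m\le q$ points $(i_l,y^l)$. Associate with them the unit vectors $p_l=\mathbf e_{i_l}\otimes y^l/\sqrt k$, where the $\mathbf e_i$ are the standard basis vectors of $\mathbb R^q$. For $\zeta\in\{\pm1\}^m$ put
$$S_{\varepsilon,\zeta}=\sum_l\zeta_l\lambda_\varepsilon(i_l,y^l),\qquad R_\zeta=\max\Big\{1,\Big\|\sum_l\zeta_lp_l\Big\|_2\Big\}.$$
The variable $S_{\varepsilon,\zeta}$ is a sum over $j$ of independent centered terms bounded by $q/\sqrt k$. By orthonormality of the characters, its variance is $\|\sum_l\zeta_lp_l\|_2^2$.

Take $\tau=2\sqrt q/R_\zeta$, so that $\tau q/\sqrt k\le1$. The inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives $\mathbb Ee^{\tau S_{\varepsilon,\zeta}}\le e^{4q}$. Thus
$$\mathbb P(S_{\varepsilon,\zeta}>4\sqrt q\,R_\zeta)\le e^{-4q}.$$

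Call $\varepsilon$ *exceptional* for the list if this event occurs for some $\zeta$. Different $\varepsilon$ are exceptional independently, each with probability at most $2^qe^{-4q}$. The probability that at least $k$ of them are exceptional is therefore at most $(4^qe^{-4q})^k\le e^{-2qk}$.

There are at most $q(q2^k)^q\le e^{qk}$ lists. We can thus fix a code for which every list has fewer than $k$ exceptional $\varepsilon$.

On any list, split the class into its nonexceptional and exceptional parts, and add the zero function to each. Contraction bounds the first part and Massart's lemma bounds the second:
$$\mathbb E_\zeta\max_\varepsilon\sum_l\zeta_lg_\varepsilon(i_l,y^l)\le\frac{4\sqrt q}b\,\mathbb E_\zeta R_\zeta+\sqrt{2m\log k}\le Cb\sqrt m .$$
Here we used $\mathbb E_\zeta R_\zeta\le\sqrt{m+1}$.

A class of at most $2^q$ functions cannot shatter more than $q$ points. Hence $v(\{g_\varepsilon\},t)\le\min\{q,Cb^2/t^2\}$, and (RV2) gives $\mathfrak A(\{g_\varepsilon\})\le Cb\log q$.

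**Conclusion.** The squared complexities of all units sum to at most $C_1\sqrt q\log^2q$, for a universal $C_1\ge1$. Choose the largest $q=2^d-1$ for which this is at most $K^2$. Then $q\le K^4$ and $\sqrt q\ge cK^2/\log^2K$. Apply (4) with $\gamma=1/2$. □

### Proof of Theorem 3

For $\delta\in(0,1]$, let $\Pi=N(0,\frac{\delta^2}4I)$ and $Q_\theta=N(w_j,\frac{\delta^2}4I)$. Let $\hat\kappa_w$ be the kernel of the unit with weight $w$. Then $KL(Q_\theta\|\Pi)=2\|w_j\|_2^2/\delta^2$.

At any $z$, the error in the score is at most $\delta|\xi|/2$ for a standard normal $\xi$. By (1), the mean $\chi^2$ error is at most $(1-\delta^2/2)^{-1/2}-1\le\delta^2$. Thus (P1) holds with $e_j=8\|w_j\|_2^2$.

Take $\bar e_j=8a_j^2$. Two scores differ by at most $2a_j$, and $e^{4a_j^2}-1\le8a_j^2$ when $\bar e_j<1$. This is (P2). Apply Lemma 1 with $\mathcal E=8K^2$, and note that $8\sqrt8<23$. □

### Proof of Proposition 1

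Use the first $n$ standard basis vectors as inputs. Given $\varepsilon$, let the last row of $W$ be $(\varepsilon/\sqrt n,\,b)$ and let the other rows vanish. On input $i$, the last coordinate $u$ satisfies
$$\dot u=\frac{\mathrm{relu}(\varepsilon_i/\sqrt n+bu)}{\sqrt{1+u^2}},\qquad u(0)=0 .$$
If $\varepsilon_i=-1$, then $u$ stays at zero. If $\varepsilon_i=1$, then $u$ increases, and $\dot u\ge(n^{-1/2}+bu)/\sqrt2$ as long as $u\le1$. The output is then at least $\min\{1,(e^{b/\sqrt2}-1)/(b\sqrt n)\}$. On average half of the signs are positive, which gives the claim. □

### Proof of Theorem 4

It suffices to treat a finite family of drifts. With step $\tau=T/k$, the Euler scheme is
$$X_{l+1,j}=X_{l,j}+\sigma\sqrt\tau\Big(\frac{\sqrt\tau}\sigma f_j(l\tau,X_l)+\xi_{l,j}\Big).$$
This is a network of $kd$ Gaussian units. Unit $(l,j)$ has size $\sqrt\tau\rho_j(l\tau)/\sigma$, which is at most $\sqrt\tau a_j(l\tau)/\sigma$.

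The sums in (2) are Riemann sums for the integrals in (3). For any $K'>K$ and all large $k$, condition (2) therefore holds with $K'$ and $M$ for the whole finite family. Theorem 1 applies in case (a), and Theorem 3 applies in case (b).

For each continuous Brownian path, $X_t-\sigma B_t$ solves an ODE whose right side is continuous and Lipschitz in the state. The scheme above is Euler's method for that ODE, so it converges pathwise. By bounded convergence, the discretized values converge to $h_f(x_i)$ for each of the finitely many pairs $(f,i)$. Hence the Rademacher complexities converge. Finally let $K'\downarrow K$. □

### Proof of Theorem 5

**Upper bound.** Here $\ell=\log(8nV)$. The case $K\le1$ follows from Theorem 1, and the case $K>\sqrt n$ is trivial. Assume $1\le K\le\sqrt n$, and write $\mathcal F=(K/\sqrt H)\,\mathcal G$ with $\mathcal G$ finite and $\mathfrak A(\mathcal G)\le1$.

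Let $P_f$ be the law of a run on a uniformly chosen sample point, and let $\|\cdot\|_n$ be the empirical $L_2$ norm. Along a run define
$$S(f,f')=\sum_j\|f(z_{j-1},\cdot)-f'(z_{j-1},\cdot)\|_\infty^2 .$$
For every event $A$ and every $s>0$,
$$P_f(A)\le P_f(S(f,f')>s^2)+e^{s^2/2}P_{f'}(A)^{1/2},\tag{9}$$
$$\|h_f-h_{f'}\|_n\le\sqrt2\,s+2P_f(S(f,f')>s^2)^{1/2}.\tag{10}$$

For (9), successive conditioning in (1) gives $\mathbb E_{f'}[(dP_f/dP_{f'})^2e^{-S(f,f')}]\le1$. Apply Cauchy–Schwarz on $A\cap\{S(f,f')\le s^2\}$.

For (10), fix an input. Consider the process that follows $f$ until the next term would take the partial sum of $S(f,f')$ above $s^2$, and follows $f'$ from then on. It can be coupled to agree with the run of $f$ unless $S(f,f')>s^2$. Its relative entropy to the run of $f'$ is at most $s^2$. Apply Pinsker's inequality and take the empirical norm over the inputs.

Let $s_k=2^{-k}K$ for $0\le k\le k_*=\lceil\log_2\sqrt n\rceil$. We construct approximants $f_k$ of each $f$ with
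$$P_f(S(f,f_k)>s_k^2)\le k/n^2.\tag{11}$$
Start from $f_0=0$, for which $S(f,f_0)\le K^2$.

Given $f_{k-1}$, let $\nu$ be the law of $(z_{j-1},v)$ under $P_{f_{k-1}}$, with $j$ and $v$ uniform. Apply Lemma 2 with $t=2^{-k-1}$ and $L=s_{k-1}^2+3\ell$. If $f=Kg/\sqrt H$ and $p$ approximates $g$, put $f_k=Kp/\sqrt H$.

Let $\varphi$ be the fraction of steps at which $\max_v|g-p|>t$. Then $S(f,f_k)\le K^2(t^2+4\varphi)$, and $\varphi$ has mean at most $Ve^{-3L}$ under $P_{f_{k-1}}$. Since $s_k^2=4K^2t^2$ and $t^2\ge1/(16n)$, Markov's inequality gives
$$P_{f_{k-1}}(S(f,f_k)>s_k^2)\le22nVe^{-3L}.$$
Use (9) with $f'=f_{k-1}$ and $s=s_{k-1}$. Its last term is at most $n^{-2}$, which proves (11) by induction.

Given $f_{k-1}$, the logarithm of the number of choices of $f_k$ is at most $C4^kL\log^2L\le C\ell^2(K^2+4^k\ell)$. Put $k_0=\lceil\log_2K\rceil$. For $k_0\le k\le k_*$, the number of chains $(f_0,\dots,f_k)$ is therefore at most $\exp(C\ell^34^k)$. Also, (10) and (11) give $\|h_f-h_{f_k}\|_n\le6s_k$.

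Now write
$$h_f=h_{f_{k_0}}+\sum_{k_0<k\le k_*}(h_{f_k}-h_{f_{k-1}})+(h_f-h_{f_{k_*}}).$$
By Massart's lemma, the first term and each increment contribute at most $C\ell^{3/2}K/\sqrt n$ to the Rademacher complexity. The remainder contributes at most $6K/\sqrt n$. There are at most $C\ell$ terms, so the upper bound follows.

**Lower bound.** Use tokens $v=\pm1$ and scores $f(z,v)=KH^{-1/2}v\langle w,x\rangle$, with $\|w\|_2\le1$ and $\|x\|_2\le1$. This class has $\mathfrak A=K/\sqrt H$. Let $r$ be the sign of the sum of the tokens, with $\mathrm{sign}(0)=0$.

Take $q=\min\{n,\lfloor K^2\rfloor\}$ orthonormal inputs and $w=\varepsilon/\sqrt q$. On input $i$ the tokens are independent with mean $\varepsilon_i\tanh u$, where $u=K/\sqrt{Hq}$.

The function $r$ is the likelihood-ratio test between the two possible product laws. By symmetry, $\varepsilon_ih(x_i)$ equals their total variation distance. This distance is at least one minus their Hellinger affinity, so
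$$\varepsilon_ih(x_i)\ge1-(\cosh u)^{-H}\ge1-\frac1{1+Hu^2/2}\ge\frac13 .$$
Inequality (4) gives $Rad(\mathcal H)\ge\frac16\sqrt{q/n}\ge\frac19\min\{1,K/\sqrt n\}$. □
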